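\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\sil}{\mathrm{sil}}
\newcommand{\cnt}{\mathrm{cnt}}

\title{Batching with Silent Abandonment:\\ Sharp Bounds on the Value of Observing the Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal policies for batching impatient items clear the buffer when the number still waiting reaches a threshold. They therefore need every abandonment to be detected. We determine how much this information can be worth. Consider repeated clearing with Bernoulli arrivals and independent geometric patience, and measure a policy by its long-run average cost, including forgone revenue. For all parameter values, clearing after every $n$th arrival, with an explicit and possibly infinite $n$, costs at most
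\[
\Gamma=\max_{0<r<1}\frac{(1+r)(1+r+r^2)}{1+r+2r^2+3r^3}=1.1576\ldots
\]
times the full-information optimum. No policy that sees only arrivals has a better guarantee. We then allow arbitrary exogenous arrivals and independent patience times with arbitrary known laws, with costs for clearing and penalties for unprocessed items. Every policy that observes abandonments can be converted into one that does not, at $4/3$ times the cost for a single buffer and $3/2$ times the cost when operations clear arbitrary subsets of items. Both constants are sharp if items may abandon before their first clearing opportunity. No such multiplicative guarantee holds for net reward.
\end{abstract}

\section{Introduction}

Many systems that accumulate items for batch processing record arrivals but not departures. A specimen is logged when it reaches a laboratory, but its degradation may be discovered only when the batch is run. A customer who takes a ticket or opens a chat rarely announces that she is leaving. Knowing how many items are still waiting requires inspections, sensors, or repeated requests for confirmation.

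\citet{wp} recently solved a discrete-time batching problem in which each waiting item abandons independently in every period. Under each of their main criteria, the optimal policy is a threshold on the number of items still waiting. That number is exactly what the systems above do not record. We ask how much is lost when abandonment is \emph{silent}, so that the controller sees arrivals only.

Their method does not answer this question. It rests on the fact that the buffer moves up by at most one integer at a time. With silent abandonment the relevant statistic is the conditional mean of the buffer, an exponentially weighted count of arrivals, which overshoots thresholds. We avoid solving the partially observed problem and compare the two kinds of policy directly.

Our main result concerns the long-run average cost in the repeated-clearing model of \citet{wp}, with forgone revenue counted as a cost. The largest possible ratio between the optimal costs without and with observation of abandonments is the algebraic number $\Gamma=1.1576\ldots$ (Theorem~\ref{thm:main}). The guarantee is achieved by a rule that clears after every $n$th arrival and does not even use a clock. In the worst case an item arrives in every period, the informed controller waits until two items are present, and the uninformed controller clears every third period.

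A bound survives without the Markovian assumptions. Let arrivals be arbitrary and exogenous, let patience times be independent with known laws, and charge for clearings and for unprocessed items. The ratio is then at most $4/3$ for one buffer, and at most $3/2$ when the available operations clear arbitrary subsets of items (Theorem~\ref{thm:general}). These two constants are sharp when items may abandon before their first clearing opportunity. The bound $4/3$ also applies to discounted repeated clearing.

By contrast, the cost ratio is unbounded if the controller loses sight of arrivals too, or if its competitor is warned just before each abandonment (Proposition~\ref{prop:limits}). Of these three kinds of information, only the detection of past abandonments has bounded value.

\subsection{Literature Review}

\noindent{\it Batch Clearing and Batch Service.}
Threshold rules for dispatching and batch service go back to \citet{ross} and \citet{deb}. Without abandonment, counting arrivals is the same as observing the buffer. \citet{larranaga} study batch service with impatient jobs in continuous time. \citet{wp} is the closest work: we use their model and their expression for the mean first-passage time. Both of these papers let the controller see the number of waiting items. We know of no earlier worst-case bound on the cost of removing this information from a clearing system.

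\noindent{\it Unobserved Abandonment.}
Ticket queues, in which departures are noticed only when a number is called, were analyzed by \citet{xu}. \citet{jennings} show that ticket queues and standard queues share a heavy-traffic limit. We take the term silent abandonment from \citet{castellanos}. These works concern performance analysis and estimation, whereas we compare optimal controllers at all parameter values. In dynamic matching, \citet{akbarpour} show that knowing who is about to leave can be very valuable. Proposition~\ref{prop:limits}(ii) is a simple analogue of their finding.

\noindent{\it Adaptivity Gaps.}
Our ratios are adaptivity gaps in the spirit of \citet{dean}. \citet{cygan} and \citet{segev} approximate the best adaptive policy for serving impatient customers one at a time, a problem without setup costs. The proof of Theorem~\ref{thm:general} combines three known devices. The first is a constraint on service probabilities divided by survival probabilities, of the kind used in the linear program of \citet{cygan}. The second is rounding with a single uniform offset \citep{madow}, used for acknowledgment problems by \citet{buchbinder}. The third is running an adaptive policy on resampled data \citep{gupta}.

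\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:general} treats general arrivals, patience laws and operations, and Section~\ref{sec:numerical} gives two examples. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems, and Section~\ref{sec:conclusion} concludes. Supporting proofs are in the Appendix.

\section{Model and Results}\label{sec:model}

\subsection{Problem Formulation}

\noindent{\it State dynamics.}
Fix $p\in(0,1)$ and $q\in(0,1]$, and put $s:=1-p$. The buffer holds $X_t$ items at the start of period $t$, with $X_0=0$. The controller clears it ($K_t=1$) or not ($K_t=0$), leaving $X_t^+:=(1-K_t)X_t$ items. Each of these abandons independently with probability $p$, and a new item arrives independently with probability $q$. Thus
\[
X_{t+1}=X_t^+-A_t+D_t,\qquad A_t\sim\operatorname{Binomial}(X_t^+,p),\quad D_t\sim\operatorname{Bernoulli}(q).
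\]
This is the repeated-clearing model of \citet[Section~3]{wp}, except that we also admit $q=1$.

\noindent{\it Costs.}
A clearing costs $\alpha$, a processed item earns $\beta$, holding costs $c$ per item and period, and an abandonment costs $\gamma$. All four constants are positive. Processing every item at no cost would earn $\beta q$ per period. The \emph{cost} of a policy $\pi$ is its shortfall from this rate:
\begin{equation}\label{eq:cost}
J(\pi):=\beta q-\liminf_{T\to\infty}\frac1T\,\E\sum_{t<T}\bigl[K_t(\beta X_t-\alpha)-cX_t^+-\gamma A_t\bigr].
\end{equation}
Minimizing $J$ is the same as maximizing the average reward.

\noindent{\it Information.}
All policies know the parameters and may use an independent random seed. An \emph{observing} policy chooses $K_t$ from the whole history before period $t$. A \emph{silent} policy chooses $K_t$ from $D_0,\dots,D_{t-1}$. The \emph{counting rule} with parameter $n\in\{1,2,\dots,\infty\}$ is the silent policy that clears as soon as $n$ items have arrived since the last clearing; for $n=\infty$ it never clears. The infimal costs in these three classes satisfy $J_\obs\le J_\sil\le J_\cnt$.

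\subsection{Reduced Objectives}

Define
\[
w:=\beta+\gamma+\frac cp,\qquad a:=\frac\alpha w,\qquad r:=\frac{qs}{qs+p},\qquad S_n:=\sum_{j=0}^{n-1}r^j .
\]
Here $w$ is the full cost attributable to one abandonment, $a$ is the break-even batch size, and $r$ is the probability that an item survives from one arrival to the next. For integers $x\ge0$ put
\begin{equation}\label{eq:N}
N(x):=\sum_{k=1}^{x}\binom xk e_k,\qquad e_k:=\prod_{j=1}^{k-1}\frac{s^{-j}-1}{q}.
\end{equation}
The quantity $N(\theta)$ is the mean number of arrivals needed to reach level $\theta$. It is $q$ times the time-accumulation function of \citet{wp}.

\begin{lemma}[Reduced objectives]\label{lem:reduced}
\begin{enumerate}
\item[(i)] Every observing policy satisfies
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}(\alpha K_t+wA_t)=qw\bigl(1-z(\pi)\bigr),
\]
where $z(\pi):=\liminf_{T\to\infty}(qT)^{-1}\E\sum_{t<T}K_t(X_t-a)$.
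\item[(ii)] The largest value of $z(\pi)$ over observing policies is $z_\obs=\max_{\theta\ge1}(\theta-a)/N(\theta)$. It is attained by clearing whenever $X_t$ reaches a maximizing $\theta$.
\item[(iii)] The counting rule has $z(\pi)=(S_n-a)/n$ for finite $n$, and $z(\pi)=0$ for $n=\infty$. The largest of these values, $z_\cnt$, is attained at
\begin{equation}\label{eq:nstar}
n^*:=\min\{n\ge1:S_n-nr^n\ge a\},\qquad\min\emptyset:=\infty .
\end{equation}
\end{enumerate}
\end{lemma}

For stationary policies and under a profitability assumption, part~(ii) is due to \citet{wp}. The short proof in Appendix~\ref{app:model} needs neither restriction.

\subsection{The Value of Observing Abandonments}

Let $r_*=0.29715\ldots$ be the positive root of $4r^4+10r^3+8r^2=1$, and let
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{(1+r_*)(1+r_*+r_*^2)}{1+r_*+2r_*^2+3r_*^3}=1.1576\ldots
\end{equation}

\begin{theorem}[Sharp bound for the average cost]\label{thm:main}
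\begin{enumerate}
\item[(i)] (Guarantee) For all values of the parameters, the counting rule with parameter $n^*$ has cost at most $\Gamma J_\obs$. Hence
\[
J_\obs\le J_\sil\le J_\cnt\le\Gamma J_\obs .
\]
\item[(ii)] (Sharpness) Let $p=1-r_*$ and $a=1+r_*+r_*^2-3r_*^3$. Then $J_\sil=\Gamma J_\obs$ at $q=1$, and $J_\sil/J_\obs\to\Gamma$ as $q\uparrow1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof1}. Monitoring the buffer therefore never saves more than the fraction $1-1/\Gamma\approx13.6\%$ of the cost of the best counting rule. Relative to the best silent policy, the saving vanishes when batches are large.

\begin{proposition}[Large batches]\label{prop:large}
For all values of the parameters, $J_\sil\le\bigl(1+\frac1{2\sqrt a}\bigr)J_\obs$.
\end{proposition}

\subsection{Comparison with Other Kinds of Information}

A \emph{timetable} is a policy that observes nothing. A \emph{warned} policy is told the history and also, before choosing $K_t$, whether some waiting item would abandon in period $t$. Denote the infimal costs \eqref{eq:cost} in these classes by $J_{\mathrm{time}}$ and $J_{\mathrm{warn}}$.

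\begin{proposition}[Unbounded gaps]\label{prop:limits}
\begin{enumerate}
\item[(i)] The ratio $J_{\mathrm{time}}/J_\cnt$ is unbounded over the parameters.
\item[(ii)] The ratio $J_\obs/J_{\mathrm{warn}}$ is unbounded over the parameters.
\item[(iii)] For some parameters an observing policy has positive average reward, while every silent policy has negative average reward.
\end{enumerate}
\end{proposition}

Part~(iii) is the reason for stating the guarantee in terms of cost. In terms of reward, Theorem~\ref{thm:main} says that counting loses at most $(\Gamma-1)(\beta q-v^*)$ per period, where $v^*$ is the optimal average reward with full information.

\section{Extension: General Arrivals, Patience and Operations}\label{sec:general}

\noindent{\it Scenarios.}
Let $\omega=(\omega_0,\omega_1,\dots)$ be an arbitrary random sequence that the controller cannot influence. The component $\omega_t$ is revealed at epoch $t$. It lists finitely many new items and finitely many \emph{operations} available at that epoch. Each operation \emph{covers} a specified set of items that have arrived, and the controller may execute any subset of the available operations. The system is a \emph{single buffer} if each epoch offers at most one operation and that operation covers all items that have arrived. The general case includes several item classes with arbitrary rules about which classes can share a batch.

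\noindent{\it Patience.}
Item $i$ arrives at epoch $t_i$ and is willing to wait through epoch $L_i\in\{t_i-1,t_i,\dots,\infty\}$. The value $t_i-1$ means that it leaves before its first decision epoch. Given $\omega$, the $L_i$ are independent, and the survival function $\sigma_i(t):=\Prob(L_i\ge t\mid\omega)$ is specified by $\omega_{t_i}$. If an executed operation first covers $i$ at epoch $t$, and $t\le L_i$, then $i$ is \emph{processed} at $t$.

\noindent{\it Policies and costs.}
At epoch $t$ a silent policy sees its seed and $\omega_0,\dots,\omega_t$. An observing policy also sees $\mathbf 1\{L_i\ge u\}$ for all $i$ and all $t_i\le u\le t$. Given nonnegative charges $\alpha_o$ and $\ell_{i,T}$, which may depend on $\omega$, the cost is
\begin{equation}\label{eq:gencost}
C(\pi):=\E\Bigl[\sum_o\alpha_o\mathbf 1\{o\text{ is executed}\}+\sum_i\sum_{t_i\le T\le\infty}\ell_{i,T}\mathbf 1\{i\text{ is not processed by }T\}\Bigr].
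\end{equation}
The second sum can represent the loss of any item value that is nonincreasing in the processing time and is forfeited on abandonment.

\begin{theorem}[Removing the observation of abandonments]\label{thm:general}
Let $\kappa=4/3$ for single buffers and $\kappa=3/2$ for general systems.
\begin{enumerate}
\item[(i)] (Guarantee) For every observing policy $\pi$ there is a silent policy $\pi'$ with the following property. Given $\omega$, each of the events $\{o\text{ is executed}\}$ and $\{i\text{ is not processed by }T\}$ is at most $\kappa$ times as likely under $\pi'$ as under $\pi$. In particular, $C(\pi')\le\kappa\,C(\pi)$ for all charges simultaneously.
\item[(ii)] (Sharpness) In neither class can $\kappa$ be lowered in the cost bound, even if $\pi'$ may depend on the charges.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof2}. The theorem covers the discounted repeated-clearing criterion of \citet{wp}, with arbitrary arrivals.

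\begin{corollary}[Discounted repeated clearing]\label{cor:disc}
In the model of Section~\ref{sec:model}, let $\delta\in(0,1)$, and let $(D_t)$ be any exogenous process of nonnegative integers, independent of the patience times, with $\E\sum_t\delta^tD_t<\infty$. Define the discounted cost as
\[
\beta\,\E\sum_{t\ge0}\delta^{t+1}D_t-\E\sum_{t\ge0}\delta^t\bigl[K_t(\beta X_t-\alpha)-cX_t^+-\delta\gamma A_t\bigr].
\]
Its infimum over silent policies is at most $4/3$ times its infimum over observing policies.
\end{corollary}

\begin{remark}[Scope]\label{rem:scope}
The examples behind Theorem~\ref{thm:general}(ii) use items that can leave before their first clearing opportunity. The timing of Section~\ref{sec:model} excludes this, and we do not claim that $4/3$ is sharp in Corollary~\ref{cor:disc}. Also, a holding cost that stops at abandonment can be rewritten in the form \eqref{eq:gencost} when patience is geometric. We make no claim about such costs for other patience laws.
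\end{remark}

\section{Numerical Examples}\label{sec:numerical}

\noindent{\it A nearly extremal instance.}
Take $q=1$, $p=2/3$, $w=1$ and $\alpha=4/3$. Then $N(2)=4$, the threshold $2$ is optimal, and $J_\obs=5/6$. The best counting rule has $n^*=3$ and cost $26/27$. The ratio is $52/45=1.1555\ldots$

\noindent{\it The baseline of Wang and Pang.}
For $(\alpha,\beta,c,\gamma,q,p)=(100,10,0.01,0.5,0.8,0.01)$, \citet[Table~2]{wp} report the optimal threshold $35$ and an average reward of $4.11$, which is a cost of $3.89$. Here $w=11.5$ and $r=396/401$, and \eqref{eq:nstar} gives $n^*=45$. Clearing after every $45$th arrival yields a mean batch of $34.6$ items and a cost of $3.904$. Observing abandonments saves less than $1\%$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

The theorem reduces to one inequality, Proposition~\ref{prop:key}, between $N$ and the function
\[
U(z):=\sum_{j\ge0}(r^j-z)^+=\sup_{n\ge0}(S_n-nz),\qquad0\le z\le1.
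\]
We first state three lemmas, which are proved in Appendix~\ref{app:lemmas}. Write $\xi:=p/(qs)$, so that $r=1/(1+\xi)$, and $(\theta)_k:=\theta(\theta-1)\cdots(\theta-k+1)$. The first lemma removes all dependence on $(p,q)$ except through $r$.

\begin{lemma}[Lower bounds on $N$]\label{lem:N}
We have $N(1)=1$ and $N(2)=(1+r)/r$. For all $j\ge0$ and $\theta\ge1$,
\[
N(j+1)-N(j)\ge r^{-j},\qquad N(\theta)\ge\sum_{k=1}^{\theta}\frac{(\theta)_k}{k}\,\xi^{k-1}.
\]
\end{lemma}

\begin{lemma}[Properties of $U$]\label{lem:U}
The function $U$ is continuous on $[0,1]$ and affine on each interval $[r^{k+1},r^k]$, $k\ge0$, with
\begin{equation}\label{eq:Uk}
U(r^k)=S_k-kr^k=(1-r)\sum_{j=1}^kjr^{j-1}.
\end{equation}
Moreover, $U(z)\ge\psi(z)/\xi+\chi(z)$, where
\[
\psi(z):=\max\{0.98-4z,\ 0.86-2z,\ 0.63-z\},\qquad\chi(z):=\tfrac12\bigl(1-z+\psi(z)\bigr).
\]
\end{lemma}

\begin{lemma}[The extremal ratio]\label{lem:R}
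For $k\ge1$ and $0<r<1$, let $R_k(r):=(1+r)S_k\big/\bigl(1+\sum_{j=1}^kjr^j\bigr)$. Then $R_k(r)\le R_3(r_*)=\Gamma$, and $\Gamma>\Gamma_0:=1.1575$.
\end{lemma}

\begin{proposition}[Comparison inequality]\label{prop:key}
Let $\lambda(z):=1-(1-z)/\Gamma$. For all integers $\theta\ge1$ and all $z\in[0,1]$,
\begin{equation}\label{eq:key}
\theta-\lambda(z)N(\theta)\le U(z).
\end{equation}
Equality holds when $\theta=2$, $r=r_*$ and $z=r_*^3$.
\end{proposition}

\begin{proof}
For $\theta=1$ the left side is $(1-z)/\Gamma\le1-z\le U(z)$.

\medskip\noindent\textit{Case 1: $\theta=2$.}
The left side of \eqref{eq:key} is affine in $z$, so by Lemma~\ref{lem:U} it suffices to take $z=r^k$. For $k=0$ the claim is $N(2)\ge2$. For $k\ge1$ it reads
\[
(1-r^k)\frac{1+r}{r}\le\Gamma\Bigl(\frac{1-r}{r}+U(r^k)\Bigr).
\]
Multiplying by $r/(1-r)$ and using \eqref{eq:Uk} turns this into $R_k(r)\le\Gamma$. Lemma~\ref{lem:R} gives the inequality and the case of equality.

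\medskip
For $\theta\ge3$ we prove \eqref{eq:key} with the smaller multiplier $\lambda_0(z):=1-(1-z)/\Gamma_0$.

\medskip\noindent\textit{Case 2: $\theta\ge3$ and $z\ge0.46$.}
Since $4/\Gamma_0<3.46$,
\[
4\lambda_0-(1+z)^2=(1-z)(3+z-4/\Gamma_0)\ge0.
\]
Hence $r^j+\lambda_0r^{-j}\ge2\sqrt{\lambda_0}\ge1+z$ for every $j$. By Lemma~\ref{lem:N},
\[
\theta-\lambda_0N(\theta)\le\sum_{j<\theta}(1-\lambda_0r^{-j})\le\sum_{j<\theta}(r^j-z)\le U(z).
\]

\medskip\noindent\textit{Case 3: $\theta\ge3$ and $z\le0.46$.}
By Lemma~\ref{lem:U} it suffices to show that $\lambda_0N(\theta)+\psi/\xi+\chi\ge\theta$. The left side is affine in $z$ between consecutive points of $\{0,\,0.06,\,0.23,\,0.46\}$, so only these four points need to be checked. At each of them, let $\mu$ be $\lambda_0(z)$ rounded down to three decimals. We show that, for all $\xi>0$ and $\theta\ge3$,
\begin{equation}\label{eq:four}
\mu\bigl(N(\theta)-\theta\bigr)+\frac\psi\xi\ \ge\ (1-\mu)\theta-\chi .
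\end{equation}

For $\theta=3$, Lemma~\ref{lem:N} bounds the left side below by $3\mu\xi+2\mu\xi^2+\psi/\xi$. The arithmetic--geometric mean inequality with weights $\frac27,\frac17,\frac47$ eliminates $\xi$ and gives the lower bound
\[
E:=7\bigl(9\mu^3\psi^4/512\bigr)^{1/7}.
\]
So \eqref{eq:four} holds at $\theta=3$ if $E\ge3(1-\mu)-\chi$.

For $\theta\ge4$, the left side of \eqref{eq:four} is at least
\[
\tfrac12\mu(\theta)_2\,\xi+\tfrac13\mu(\theta)_3\,\xi^2+\tfrac14\mu(\theta)_4\,\xi^3+\psi/\xi .
\]
The weights $\frac14,\frac1{10},\frac1{20},\frac35$ again eliminate $\xi$. Because $2^{1/4}(10/3)^{1/10}5^{1/20}(5/3)^{3/5}>1.975$, they give the lower bound $F\,G(\theta)$, where
\[
F:=1.975\,\mu^{2/5}\psi^{3/5},\qquad G(\theta):=\theta^{2/5}(\theta-1)^{2/5}(\theta-2)^{3/20}(\theta-3)^{1/20}.
\]
The exponents in $G$ sum to one, and a weighted geometric mean is superadditive. Thus $G(\theta)\ge G(4)+(\theta-4)\ge2.997+(\theta-4)$. So \eqref{eq:four} holds for all $\theta\ge4$ if $F\ge1-\mu$ and $2.997F\ge4(1-\mu)-\chi$.

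Table~\ref{tab:check} verifies the three conditions at the four points.
\end{proof}

\begin{table}[htbp]
\centering
\caption{The checks in Case 3. The columns $E$, $F$ and $2.997F$ are lower bounds. All other entries are exact.}
\label{tab:check}
\smallskip
\begin{tabular}{cccc@{\qquad}cc@{\qquad}cc@{\qquad}cc}
\toprule
$z$&$\mu$&$\psi$&$\chi$&$E$&$3(1-\mu)-\chi$&$F$&$1-\mu$&$2.997F$&$4(1-\mu)-\chi$\\
\midrule
0&0.136&0.98&0.990&1.65&1.602&0.878&0.864&2.63&2.466\\
0.06&0.187&0.74&0.840&1.61&1.599&0.842&0.813&2.52&2.412\\
0.23&0.334&0.40&0.585&1.45&1.413&0.734&0.666&2.19&2.079\\
0.46&0.533&0.17&0.355&1.08&1.046&0.530&0.467&1.58&1.513\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $z=z_\cnt\in[0,1)$. By Lemma~\ref{lem:reduced}(iii), $S_n-nz\le a$ for every $n$, so $U(z)\le a$. Proposition~\ref{prop:key} then gives $\theta-a\le\lambda(z)N(\theta)$ for every $\theta$, that is, $z_\obs\le\lambda(z)$. Therefore
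\[
J_\obs=qw(1-z_\obs)\ge qw(1-z)/\Gamma=J_\cnt/\Gamma .
\]

(ii) Here $s=r_*$ and $a=\sum_{j\ge0}(s^j-s^3)^+$. Let $q\in(0,1]$, fix a silent policy, and condition on its seed and on all arrivals. This determines the clearing times and does not change the law of the patience times. Let $n_t$ be the number of items that joined the buffer by the start of period $t$ and after the last earlier clearing. These items have been exposed to abandonment for distinct numbers of periods. Hence the conditional mean of $X_t-a$ is at most
\[
\sum_{j<n_t}s^j-a\le n_ts^3 .
\]
Since $\sum_{t<T}K_tn_t\le\sum_{t<T}D_t$, it follows that $z(\pi)\le s^3$. Thus $J_\sil\ge qw(1-r_*^3)$.

On the other hand, $z_\obs\ge(2-a)r/(1+r)$, and $r$ is continuous in $q$. At $q=1$ we have $r=r_*$ and $a=U(r_*^3)$. The case of equality in Proposition~\ref{prop:key} then gives $(2-a)r/(1+r)=\lambda(r_*^3)$, so that $J_\obs\le w(1-r_*^3)/\Gamma$. Therefore $J_\sil/J_\obs\ge\Gamma$ at $q=1$, and the lower limit of the ratio as $q\uparrow1$ is at least $\Gamma$. Part~(i) supplies the reverse inequalities.
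\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof2}

An observing policy can concentrate its operations on the event that an item is still present, and a silent policy cannot. The following lemma limits this advantage. In the lemma and in the proof of part~(i), all probabilities are conditional on $\omega$.

\begin{lemma}[Transfer lemma]\label{lem:transfer}
Fix an item $i$, and let $M_t$ be the probability that an observing policy $\pi$ processes it by epoch $t$. Let $h:[0,1]\to[0,1]$ be concave with $h(0)=0$. Suppose that, for every $t\ge t_i$, a silent policy covers $i$ by epoch $t$ with probability at least $h(M_t)$. Then, for every finite $T\ge t_i$, it processes $i$ by epoch $T$ with probability at least $M_T\,h(M_T)$.
\end{lemma}

\begin{proof}
Assume $M_T>0$. Put $M_{t_i-1}=0$ and $\nu_t:=M_t-M_{t-1}$. Run $\pi$ with $L_i$ replaced by $\infty$, keeping the seed and all other patience times. Let $\tau^\circ$ be the first epoch at which this run covers $i$. Then $\tau^\circ$ is independent of $L_i$, and on $\{L_i\ge t\}$ the modified and actual runs agree through epoch $t$. Hence $\nu_t=\sigma_i(t)\Prob(\tau^\circ=t)$. Summing over those $t\le T$ with $\nu_t>0$, we get $\sum_t\nu_t/\sigma_i(t)\le1$. By the Cauchy--Schwarz inequality,
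\begin{equation}\label{eq:cs}
\E\bigl[M_{L_i\wedge T}\bigr]=\sum_t\nu_t\sigma_i(t)\ge\frac{\bigl(\sum_t\nu_t\bigr)^2}{\sum_t\nu_t/\sigma_i(t)}\ge M_T^2 .
\end{equation}
The actions of the silent policy are independent of $L_i$. It therefore processes $i$ by epoch $T$ with probability at least $\E[h(M_{L_i\wedge T})]$. Concavity gives $h(m)\ge m\,h(M_T)/M_T$ for $0\le m\le M_T$, and \eqref{eq:cs} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) It suffices to treat finite $T$, since the case $T=\infty$ follows by taking limits.

\medskip\noindent\textit{Single buffer.}
Let $y_t$ be the probability that $\pi$ executes an operation at epoch $t$. It depends only on $\omega_0,\dots,\omega_t$, so a silent policy can use it. Put $Y_t:=\frac43\sum_{u\le t}y_u$ and $Y_{-1}:=0$, and draw $V$ uniformly from $[0,1)$. The policy $\pi'$ executes the operation at epoch $t$ exactly when $(Y_{t-1},Y_t]$ meets $V+\mathbb Z$. This has probability at most $\frac43y_t$.

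Since $M_t\le\sum_{u=t_i}^ty_u$, item $i$ is covered by epoch $t$ with probability
\[
\min\{1,Y_t-Y_{t_i-1}\}\ge h(M_t),\qquad h(m):=\min\{1,\tfrac43m\}.
\]
By Lemma~\ref{lem:transfer}, it remains to check that $1-mh(m)\le\frac43(1-m)$ on $[0,1]$. This is clear for $m\ge3/4$. For $m\le3/4$,
\[
\tfrac43(1-m)-\bigl(1-\tfrac43m^2\bigr)=\tfrac13(1-2m)^2\ge0 .
\]

\medskip\noindent\textit{General systems.}
The policy $\pi'$ runs two separate simulations of $\pi$ on the true scenario, with independent seeds and independently resampled patience times. It executes every operation chosen in the first simulation. If a single fair coin, tossed at the start, shows heads, it also executes every operation chosen in the second. Each operation is then at most $3/2$ times as likely to be executed as under $\pi$.

Each simulation covers $i$ by epoch $t$ with probability at least $M_t$. So $\pi'$ does so with probability at least $h(M_t)$, where
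\[
h(m):=\tfrac12m+\tfrac12\bigl(1-(1-m)^2\bigr)=\tfrac12(3m-m^2)
\]
is increasing and concave on $[0,1]$. The claim follows from Lemma~\ref{lem:transfer} and the identity
\[
\tfrac32(1-m)-\bigl(1-mh(m)\bigr)=\tfrac12(1-m)^3\ge0 .
\]

(ii) Both examples have a single decision epoch.

\medskip\noindent\textit{Single buffer.}
One item is present with probability $1/2$. Failing to process it costs $2$, and the operation costs $1$. Executing the operation exactly when the item is present costs $3/2$ in expectation. A silent policy pays $2$ in expectation whether or not it executes the operation. The ratio is $4/3$.

\medskip\noindent\textit{General systems.}
Fix $\varepsilon\in(0,1/3)$. Each of $n$ items is absent independently with probability $\varepsilon$, and each unprocessed item costs $1/(\varepsilon n)$. For every set of $b:=\lfloor(1-\varepsilon)\varepsilon n\rfloor$ items, there is an operation of cost $1$ that covers all other items. The absent items cost $1$ in expectation under every policy.

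With probability tending to one as $n\to\infty$, at least $b$ items are absent. An observing policy can then cover all present items with one operation. If it does nothing otherwise, its cost tends to $2$.

Now condition on the seed of a silent policy. With no operation it pays $1/\varepsilon>3$, and with two or more it pays at least $3$. With exactly one it pays $2+(1-\varepsilon)b/(\varepsilon n)$, which tends to $2+(1-\varepsilon)^2$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives the ratio $3/2$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Theorem~\ref{thm:main} gives a simple test for an investment in monitoring. With Bernoulli arrivals and geometric patience, detecting abandonments cannot pay for itself if it costs more than $13.7\%$ of the average cost of the best counting rule. No such cap applies to recording arrivals or to predicting abandonments. The cap concerns cost, so monitoring can still decide whether a system with thin margins is profitable.

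Two questions remain open. For discounted repeated clearing with Bernoulli arrivals we have proved only the bound $4/3$, and we do not know whether $\Gamma$ suffices. Our arguments also use linearity of expectation throughout, so they do not apply to the entropic criteria of \citet{wp}.

\appendix
\section*{Appendix}

\section{Supporting Proofs for Sections~\ref{sec:model} and~\ref{sec:general}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:reduced}]
(i) Under any observing policy, $\E A_t=p\,\E X_t^+$. Hence $\E X_{t+1}\le s\,\E X_t+q$, and so $\E X_T\le q/p$. Conservation of items gives
\[
\E\sum_{t<T}K_tX_t=qT-\E\sum_{t<T}A_t-\E X_T .
\]
Substituting these relations into \eqref{eq:cost} yields both formulas.

(ii) Let $\hat X_x$ be the sum of independent $\operatorname{Binomial}(x,s)$ and $\operatorname{Bernoulli}(q)$ variables. For $k\ge1$,
\[
\E\binom{\hat X_x}{k}=s^k\binom xk+qs^{k-1}\binom x{k-1}.
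\]
Since $e_1=1$ and $s^k(e_k+qe_{k+1})=e_k$, we obtain $\E N(\hat X_x)=N(x)+q$. Together with $N(0)=0$, this gives $\E N(X_{t+1})=\E N(X_t)-\E[K_tN(X_t)]+q$. Summing over $t$,
\begin{equation}\label{eq:budget}
\E\sum_{t<T}K_tN(X_t)=qT-\E N(X_T)\le qT .
\end{equation}
The function $N$ grows at least quadratically, so $z^*:=\max_{\theta\ge1}(\theta-a)/N(\theta)$ exists and is positive. We have $x-a\le z^*N(x)$ for all $x\ge0$, and \eqref{eq:budget} gives $z(\pi)\le z^*$. Under a maximizing threshold $\theta$, we have $X_T\le\theta$ and every clearing occurs at level $\theta$. Then \eqref{eq:budget} gives $z(\pi)=z^*$.

(iii) The gaps between arrivals are independent and geometric on $\{1,2,\dots\}$. An item survives one gap with probability $\sum_{g\ge1}q(1-q)^{g-1}s^g=r$, and $j$ consecutive gaps with probability $r^j$. A cycle therefore has mean batch size $S_n$ and mean length $n/q$. The renewal--reward theorem gives $z(\pi)=(S_n-a)/n$, which tends to $0$ as $n\to\infty$. Passing from $n$ to $n+1$ strictly increases this value exactly when $S_n-nr^n<a$. Since $S_n-nr^n$ increases with $n$, the maximum is attained at $n^*$.
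\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Run an optimal threshold policy on a simulated buffer $\tilde X_t$, with the true arrivals and independently simulated abandonments $\tilde A_t$. Clear the real buffer whenever the simulated one is cleared. This is a silent policy. Given the arrivals and the simulation, the real buffer has mean $m_t$, where $m_0=0$ and $m_{t+1}=s(1-K_t)m_t+D_t$. The difference $Z_t:=\tilde X_t-m_t$ satisfies
\[
Z_{t+1}=s(1-K_t)Z_t+(p\tilde X_t^+-\tilde A_t).
\]
Given the past, the last term has mean zero and variance $ps\tilde X_t^+$. Hence $\E Z_{t+1}^2\le\E Z_t^2-\E[K_tZ_t^2]+\E\tilde A_t$, and so $\E\sum_{t<T}K_tZ_t^2\le\E\sum_{t<T}\tilde A_t$.

Let $\bar K$ and $\bar A$ be the long-run rates of clearing and abandonment in the simulation. By the Cauchy--Schwarz inequality, $\limsup_TT^{-1}\E\sum_{t<T}K_tZ_t\le(\bar K\bar A)^{1/2}$. Lemma~\ref{lem:reduced}(i) now gives $J_\sil\le J_\obs+w(\bar K\bar A)^{1/2}$. Finally, $J_\obs=w(a\bar K+\bar A)\ge2w(a\bar K\bar A)^{1/2}$.
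\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Take $\alpha=wpq$. Under a timetable, $X_t\ge D_{t-1}$ and $D_{t-1}$ is independent of $K_t$. So $\E[\alpha K_t+wA_t]\ge\alpha$ for $t\ge1$, and $J_{\mathrm{time}}\ge\alpha$. The counting rule with $n=1$ costs $\alpha q$. Let $q\downarrow0$.

(ii) For $n\ge2$, take $q=1$, $p=n^{-2}$, $c=\alpha n^{-2}$ and $\gamma=\alpha n^2$. Then $wp\ge\alpha$ and $X_t\ge1$ for $t\ge1$, so $J_\obs\ge\alpha$. Consider the warned policy that clears when some item is about to abandon or when $X_t=n$. It loses no item, holds at most $n$ items, and clears at rate at most $np+1/n$. Its cost is at most $3\alpha/n$.

(iii) Take the instance of Theorem~\ref{thm:main}(ii) with $q=w=1$. Then $0<J_\obs<J_\sil=1-r_*^3<1$, and these costs depend on $(\beta,\gamma,c)$ only through $w$. Choose $\beta\in(J_\obs,J_\sil)$ and positive $\gamma,c$ with $\gamma+c/p=1-\beta$. The average reward of a policy is $\beta-J(\pi)$.
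\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
The model is a single buffer with $\sigma_i(t)=s^{t-t_i}$, where an item counted in $D_t$ has $t_i=t+1$. Condition on the arrivals and fix an item $i$. Let $\nu_t$ be the probability that it is processed at epoch $t$, and let $b_t$ be the probability that it is in the buffer just after decision $t$. Then $\nu_{t_i}+b_{t_i}=1$ and $\nu_{t+1}+b_{t+1}=sb_t$. Multiplying by powers of $\delta$ and summing,
\[
(1-\delta s)\sum_{t\ge t_i}\delta^tb_t=\delta^{t_i}-\sum_{t\ge t_i}\delta^t\nu_t=(1-\delta)\sum_{T\ge t_i}\delta^T\,\Prob(i\text{ is not processed by }T).
\]
The item contributes $\beta(\delta^{t_i}-\sum_t\delta^t\nu_t)+(c+\delta\gamma p)\sum_t\delta^tb_t$ to the discounted cost. That cost therefore has the form \eqref{eq:gencost}, with charge $\alpha\delta^t$ for clearing at epoch $t$, with $\ell_{i,\infty}=0$, and with
\[
\ell_{i,T}=\Bigl(\beta+\frac{c+\delta\gamma p}{1-\delta s}\Bigr)(1-\delta)\delta^T .
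\]
Now apply Theorem~\ref{thm:general}(i).
\end{proof}

\section{Supporting Proofs for Section~\ref{sec:proof1}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
We have $e_1=1$ and $e_2=\xi$, so $N(1)=1$ and $N(2)=2+\xi=(1+r)/r$. Bernoulli's inequality gives $(s^{-j}-1)/q\ge j\xi$, and hence $e_k\ge(k-1)!\,\xi^{k-1}$. Substituting into \eqref{eq:N} proves the second bound. For the first,
\[
N(j+1)-N(j)=\sum_{k=0}^j\binom jke_{k+1}\ge(1+\xi)^j=r^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
The series defining $U$ converges uniformly, and $U(z)=S_{k+1}-(k+1)z$ on $[r^{k+1},r^k]$. Writing $r^j-r^k=(1-r)\sum_{i=j}^{k-1}r^i$ and summing over $j<k$ gives \eqref{eq:Uk}.

Let $\varphi(z):=1-z+z\log z$, with $\varphi(0)=1$. At $z=r^k$, the inequality $\log(1+\xi)\ge2\xi/(2+\xi)$ gives
\[
k=\frac{\log(1/z)}{\log(1+\xi)}\le\Bigl(\frac1\xi+\frac12\Bigr)\log\frac1z .
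\]
At these points, therefore,
\begin{equation}\label{eq:Uphi}
U(z)=\Bigl(1+\frac1\xi\Bigr)(1-z)-kz\ \ge\ \Bigl(\frac1\xi+\frac12\Bigr)\varphi(z)+\frac{1-z}2 .
\end{equation}
The last expression is convex and continuous in $z$, while $U$ is affine between consecutive points $r^k$. So it bounds $U$ below on all of $[0,1]$.

The tangent to $\varphi$ at $e^{-m}$ gives $\varphi(z)\ge1-e^{-m}-mz$. Taking $m=4,2,1$ shows that $\varphi\ge\psi$. Replacing $\varphi$ by $\psi$ in \eqref{eq:Uphi} proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Differentiation gives
\[
R_3'(r)=\frac{1-8r^2-10r^3-4r^4}{(1+r+2r^2+3r^3)^2},
\]
so $R_3$ is maximized at $r_*$. In particular, $\Gamma\ge R_3(0.3)=1807/1561>\Gamma_0$.

It remains to show that $R_k\le\Gamma_0$ for $k\ne3$. We have $R_1=1$. We also have $R_2\le8/7$, because $8(1+r+2r^2)-7(1+r)^2=(1-3r)^2$. For $k\ge4$, put
\[
P_k(r):=\Gamma_0\Bigl(1+\sum_{j=1}^kjr^j\Bigr)-(1+r)S_k,
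\]
and note that $(1+r)S_k=1+2r+\dots+2r^{k-1}+r^k$. Then
\[
P_4(r)=0.1575-0.8425r+0.315r^2+1.4725r^3+3.63r^4 .
\]
For $k\ge5$, comparing coefficients gives
\[
P_k(r)\ge Q(r):=0.1575-0.8425r+0.315r^2+1.4725r^3+2.63r^4+3.7875r^5 .
\]
Both $P_4$ and $Q$ are convex on $[0,1]$, and direct evaluation gives
\[
P_4(0.28)>0.0009,\quad-0.0011<P_4'(0.28)<0,\qquad Q(0.276)>0.0012,\quad-0.0011<Q'(0.276)<0 .
\]
Each polynomial lies above its tangent at the indicated point. On $[0,1]$, both tangents exceed $0.0009-0.0011\cdot0.73>0$. Hence $P_k>0$ on $[0,1]$ for all $k\ge4$, that is, $R_k<\Gamma_0$.
\end{proof}

\end{document}
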